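# Exact Learning of Group Languages under Adversarial Persistent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model used as a membership oracle errs systematically. Its mistakes survive resampling, and nothing makes them independent across words. Existing guarantees for automata learning need the mistakes to be few or independent. We remove both requirements for the languages of permutation automata, such as parity and divisibility by three. Suppose the oracle is right on a $\frac12+\varepsilon$ fraction of the long words in each Myhill–Nerode class, and an adversary chooses the errors. We learn the minimal DFA exactly, in polynomial time, from one non-adaptive batch of membership queries and polynomially many equivalence queries on succinctly described automata. For almost all permutation automata, it suffices that the oracle beat chance overall, and ordinary DFA hypotheses suffice too. The main tool is a Goldreich–Levin theorem for an *unknown* group. From any function on words, it recovers every irreducible representation of every $n$-state permutation automaton with which the function correlates. We also show that one reset letter makes the problem cryptographically hard, and that requiring explicit DFA hypotheses raises the worst-case complexity to $n^{\Theta(\log n)}$.

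## 1 INTRODUCTION

Automata give a checkable form to requirements that people state informally, and a large language model (LLM) can help construct them by judging example words. Chen, Trivedi and Velasquez (2026) model this by a probabilistic minimally adequate teacher (pMAT). Its answers to membership queries (MQs) may be wrong, while its answers to equivalence queries (EQs) are exact. They observe that on some words the LLM's most likely answer is the wrong one. They state their complexity theorem for errors of average rate below $\frac12$. Its analysis, however, applies Hoeffding's inequality around a common noise floor, and so treats the errors as independent noise. We ask what can be learned when only the *rate* of the errors is bounded.

Earlier work on fallible teachers leaves this open. Angluin et al. (1997) allow malicious errors, at a cost polynomial in their total number. At a constant error rate that number is exponential in the word length. Ron and Rubinfeld (1995) learn DFAs approximately, under the uniform distribution, when errors are independent. Bshouty and Owshanko (2001) learn DFAs exactly when a random set of answers is withheld.

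Dense adversarial errors are the subject of list decoding. Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) find all parities that correlate with a given function. Boneh (1995) extends this approach using representations of finite groups, and Dinur et al. (2008) and Babai, Black and Wuu (2018) list-decode homomorphisms. In all these works the group is given. An automata learner does not know the transition group, which may have $n!$ elements, and cannot tell whether two words represent the same element.

Agnostic learning of matrix product states (Bakshi et al., 2024; Cedillo Vayson de Pradenne and Cotler, 2026) also extracts sequential structure from arbitrary data. Its goal is a good fit at one length. A good fit to our oracle may reproduce its errors, whereas we must be right on every word of every length.

We prove the following.

1. **A Goldreich–Levin theorem for permutation automata** (Theorem 1). In polynomial time, with MQs alone, we recover all heavy irreducible representations, in a form that stays accurate on arbitrarily long words.
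2. **Exact learning of every group language** in polynomial time, under adversarial errors of rate $\frac12-\varepsilon$ in each class (Theorem 2). We assume no margin between states. The numbers of MQs and EQs do not depend on the length of the counterexamples.
3. **List decoding into explicit automata** (Theorem 3), in quasi-polynomial time in general and in polynomial time for almost all permutation automata.
4. **Lower bounds** (Theorems 4 and 5), which show why the restrictions in Theorem 2 are needed.

## 2 PRELIMINARIES

**Permutation automata.** The alphabet $\Sigma$ has $k\ge2$ letters. We write $qw$ for the state reached from $q$ by reading $w$.

**Definition 2.1** (Group language). *A DFA is a permutation automaton if every letter permutes its states. A group language is the language of such a DFA.*

The minimal DFA of a group language is again a permutation automaton. Our target $\mathcal M$ is minimal, with state set $Q$, initial state $q_0$ and labels $f:\Sigma^*\to\{\pm1\}$. The learner knows a bound $n\ge|Q|$. The letters generate a transitive permutation group $G$ on $Q$. It is *primitive* if the stabilizer of $q_0$ is a maximal subgroup, and *2-transitive* if it is transitive on ordered pairs of distinct states.

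**Representations.** Let $\pi(w)$ be the permutation matrix with $e_q\pi(w)=e_{qw}$, where the $e_q$ are the standard row vectors. In a suitable orthonormal basis, $\pi$ is a direct sum of irreducible unitary representations of $G$. An *$n$-state representation* is any irreducible summand $\rho$ arising in this way from any permutation automaton with at most $n$ states. Its dimension $d$ is at most $n$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 2.2** (Tracker). *A finite-state machine is succinct if its states are bit strings of polynomial length and its transitions and outputs are computed in polynomial time. A tracker is a succinct machine that outputs a matrix $Z(w)$ after reading $w$. It is an $\alpha$-tracker of $\rho$ if, in some orthonormal basis for $\rho$, we have $\|Z(w)-\rho(w)\|\le\alpha$ for all $w\in\Sigma^*$.*

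**Queries.** An EQ presents a hypothesis and receives either OK or an adversarially chosen word that the hypothesis misclassifies. Hypotheses are succinct DFAs in Theorem 2 and explicit DFAs in Theorem 3.

## 3 TEACHERS WITH ADVERSARIAL PERSISTENT ERRORS

### 3.1 THE FORMULATION

The membership oracle is an arbitrary fixed function $g:\Sigma^*\to\{\pm1\}$. Let $\mu_M$ be the law of a word whose length is uniform in $\{M,\dots,2M-1\}$ and whose letters are independent and uniform. The learner knows $M$.

**Definition 3.1** (Informative oracle). *Let $w\sim\mu_M$. The oracle is $\varepsilon$-informative if*
$$\Pr[g(w)\ne f(w)\mid q_0w=q]\le\tfrac12-\varepsilon\qquad\text{for every }q\in Q.$$
*For nonconstant $f$, it is $\varepsilon$-better than chance if*
$$\Pr[g(w)\ne f(w)\mid f(w)=1]+\Pr[g(w)\ne f(w)\mid f(w)=-1]\le1-2\varepsilon .$$

The second condition is weaker. Neither restricts $g$ on words of other lengths.

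**Running example.** For divisibility by three, the binary digits act as $q\mapsto2q$ and $q\mapsto2q+1$ modulo 3, and generate $S_3$. Consider an oracle that is correct on long numerals with one particular ten-digit prefix, rejects all other long numerals, and lies on all short ones. It is better than chance, with $\varepsilon$ about $2^{-11}$. Every observation table built from short words is entirely wrong, yet Theorems 2 and 3 both apply.

### 3.2 RELATION TO pMATs

Caching the first answer to each word turns a stochastic oracle into a fixed function $g$. Suppose that the word-dependent error probabilities average at most $\frac12-2\varepsilon$ in each class. They may equal 1 on individual words. Each word has $\mu_M$-mass at most $2^{-M}$, so by Chebyshev's inequality $g$ is $\varepsilon$-informative except with probability $\mathrm{poly}(n/\varepsilon)2^{-M}$, for $M$ as large as below. Our results therefore apply to such pMATs.

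## 4 THE DECODING ALGORITHM

Define
$$\hat g(\rho)=\mathbb E_{w\sim\mu_M}[g(w)\rho(w)],$$
and call $\rho$ *$\gamma$-heavy* if $\|\hat g(\rho)\|\ge\gamma$. Algorithm 1 looks for trackers of the heavy representations. It uses the parameters
$$b=\lceil\max\{n,k,1/\gamma,1/\alpha,10^4\}\rceil,\qquad \kappa=b^{-15},\qquad \theta=\kappa^3/2000,\qquad \ell=b^{14},$$
$$t=b^c,\qquad \tau=t^{-2},\qquad R=\tau^{-8},$$
where $c$ is a large absolute constant. It requires $M\ge R$.

Let $\nu$ be the law of a word with uniform letters and length uniform in $\{0,\dots,2M-1\}$. Put $h(w)=g(w)M/(|w|+1)$ if $M\le|w|<2M$, and $h(w)=0$ otherwise. Then $|h|\le1$. Counting the ways to split a word shows that, for independent $x,y\sim\nu$,
$$\mathbb E[h(xy)\rho(xy)]=\tfrac14\hat g(\rho).\tag{1}$$

---

**Algorithm 1:** Recovering heavy representations

1. Draw $x_1,\dots,x_R,y_1,\dots,y_R$ independently from $\nu$. Query the matrices $H=(h(x_iy_j)/R)_{ij}$ and $H_a=(h(x_iay_j)/R)_{ij}$ for $a\in\Sigma$.
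2. Let $B_a=H_a(H^*H+\tau^2I)^{-1}H^*$. Obtain a unitary $U_a$ by replacing all $R$ singular values of $B_a$ by 1.
3. Draw a standard Gaussian $X$ from the Hermitian $R\times R$ matrices with the Frobenius inner product. Compute $Y=\Phi^t(HXH^*)$, where
$$\Phi(A)=\tfrac12A+\tfrac1{4k}\textstyle\sum_a(U_aAU_a^*+U_a^*AU_a).$$
4. Sort the eigenvalues of $Y$, with multiplicity, and cut them into clusters at every gap larger than $\theta$. For each cluster of size at most $n$, let the columns of $W$ be its orthonormal eigenvectors, and set $V_a=W^*U_aW$.
5. Draw $u_1,\dots,u_\ell$ independently from $\mu_\ell$. For each such cluster, output the tracker defined by (2) below.

---

**From Hankel matrices to unitaries.** Steps 1 and 2 resemble spectral learning (Hsu, Kakade and Zhang, 2012), but $H$ need not be close to a matrix of low rank. We use a martingale instead. As a random word is revealed, the conditional mean of $g(w)\rho(w)$ stays bounded, so a typical letter hardly changes it. This forces an approximate copy of each heavy $\rho$ to lie inside $(U_a)_{a\in\Sigma}$, however the errors are placed.

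**Isolating one representation.** Averaging a Hermitian matrix and taking its eigenspaces is a classical way to decompose a representation of a finite group (Dixon, 1970; Babai and Friedl, 1991). Here the adversary controls most of $U_a$, which need not generate a finite group or have any spectral gap. We isolate $\rho$ by spectral averaging, an idea due to Wegner (1981).

**Stopping the drift.** The products $V(w)$ of the matrices $V_a$ lose accuracy as $w$ grows. But every eigenvalue of $\rho(w)$ is a root of unity of order at most $n$. Let $\operatorname{tr}^\circ A$ be the sum of the eigenvalues of $A$ after each is rounded to the nearest such root. For a cluster of size $d$, define
$$\operatorname{Ref}(A)=\frac d\ell\sum_{j=1}^{\ell}\operatorname{tr}^\circ\!\big(AV(u_j)^*\big)\,V(u_j),\qquad Z(wa)=\operatorname{Ref}(Z(w)V_a),\tag{2}$$
with $Z=I$ on the empty word. This is a succinct machine, whose state is the list of rounded spectra. Rounding restores exact character values after every letter, so errors do not accumulate.

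**Theorem 1** (Decoding). *There is an absolute constant $C$ with the following property. Let $\gamma,\alpha,\delta\in(0,1)$ and $M\ge(nk/(\gamma\alpha))^C$, and let $g:\Sigma^*\to\{\pm1\}$ be arbitrary. A randomized algorithm makes $\mathrm{poly}(n,k,1/\gamma,1/\alpha,\log(1/\delta))$ non-adaptive MQs and outputs at most that many trackers, in time polynomial in these parameters and $M$. With probability at least $1-\delta$, the output contains an $\alpha$-tracker of every $\gamma$-heavy $n$-state representation.*

**From trackers to the target.** When $g$ is informative, $f$ is a linear threshold function of the tracker outputs, with inverse polynomial margin on all of $\Sigma^*$. The perceptron algorithm finds such a function from counterexamples. Spurious trackers are merely irrelevant features.

In the next two theorems, the target is a group language with at most $n$ states, and $M\ge(nk/\varepsilon)^C$ for a suitable absolute constant $C$.

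**Theorem 2** (Exact learning). *Suppose that $g$ is $\varepsilon$-informative, or that $G$ is 2-transitive and $g$ is $\varepsilon$-better than chance. A randomized learner outputs the minimal DFA of the target with probability at least $1-\delta$. It makes $\mathrm{poly}(n,k,1/\varepsilon,\log(1/\delta))$ non-adaptive MQs and polynomially many EQs in the same parameters, on succinct DFAs. Its running time is polynomial in these parameters, $M$, and the length of the longest counterexample.*

**Theorem 3** (Explicit automata). *Suppose that $g$ is $\varepsilon$-informative, or that $G$ is primitive and $g$ is $\varepsilon$-better than chance. Using MQs alone, in time $(nk/\varepsilon)^{O(\log n)}\mathrm{poly}(M,\log(1/\delta))$, one can list transition tables with initial states so that, with probability at least $1-\delta$, the list includes that of $\mathcal M$. The target is then found with at most $n+1$ EQs per entry, all on DFAs with at most $n$ states.*

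*If $G$ is the symmetric group on $Q$, or the alternating group with $|Q|\ge4$, the factor $(nk/\varepsilon)^{O(\log n)}$ can be replaced by $\mathrm{poly}(nk/\varepsilon)$.*

The last case covers a $1-o(1)$ fraction of all $n$-state permutation automata (Dixon, 1969). It includes parity and the running example. The proofs are in Appendices A.1–A.6.

## 5 LOWER BOUNDS

**Explicit hypotheses.** Succinct hypotheses are necessary in Theorem 2, and the exponent in Theorem 3 has the right order. This holds unconditionally.

**Theorem 4.** *Let $n=2^r$ with $r$ odd and large, $k=n+1$, $\varepsilon=1/(4\sqrt k)$ and $M\ge k^2$. Suppose a learner identifies every $n$-state group language from every $\varepsilon$-informative oracle with probability at least $\frac12$, and all its hypotheses have at most $2^{\sqrt k/4}$ states. Counting its output as a query, it needs at least $\frac12n^{(\log_2n)/4}$ EQs, however many MQs it makes.*

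**Weaker oracles and other automata.** Boolean formulas are not PAC learnable in polynomial time, by any efficiently evaluable hypotheses, if factoring Blum integers is hard (Kearns and Valiant, 1994).

**Theorem 5.** *Assume that factoring Blum integers is hard, and let $M\ge n$ be any polynomial in $n$. No polynomial-time exact learner with efficiently evaluable hypotheses exists in either of these settings.*

*(a) The target is a group language. The oracle errs in at most one class, and its overall error rate under $\mu_M$ is at most $10/n$.*

*(b) The target automaton has two letters that permute its states and one that resets it to a fixed state. The oracle's error rate is $2^{-\Omega(n)}$ in every class.*

The proofs are in Appendix A.7.

## 6 DISCUSSION AND CONCLUSION

A small average error rate does not by itself make a pMAT useful, as Theorem 5 shows. For group languages, a slight advantage in each class does, wherever the errors fall. A permutation automaton never forgets a letter, so an oracle cannot correlate with it on long words without revealing part of its transition structure.

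Our polynomials have large degree, and we make no claim of practicality. The oracle must keep its advantage up to some polynomial length, although it is never asked about a counterexample. Theorem 4 uses a growing alphabet. We do not know whether explicit hypotheses suffice for polynomial time over a fixed alphabet, or for all primitive groups.

## A APPENDIX

### A.1 CONVENTIONS AND KNOWN FACTS

We write $O^*(x)$ for a quantity of absolute value, or Frobenius norm, at most $b^{C'}x$, where the constant $C'$ **does not depend on $c$**. Thus $1/\kappa$, $1/\theta$ and $\ell$ are $O^*(1)$, while $t$ and $R$ are not. We choose $c$ last. This makes each $O^*(t^{-1/2})$ term smaller than any fixed power of $1/b$ that the proof needs.

We describe linear algebra in exact arithmetic. Every estimate tolerates an inverse polynomial perturbation of the matrices being decomposed, so polynomially many bits of precision suffice.

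Besides standard matrix perturbation theory, we use the following facts.

1. **Schur.** If $\rho$ is an irreducible unitary representation of $G$ of dimension $d$, only scalars commute with it. Also $d\,\mathbb E_{x\in G}[\operatorname{tr}(A\rho(x)^*)\rho(x)]=A$ for all $A$.
2. **Perceptron.** Suppose all feature vectors have norm at most $\beta$, and a vector of norm at most 1 classifies them with margin $\zeta$. Then the perceptron makes at most $\beta^2/\zeta^2$ updates.
3. **$L^\star$** (Angluin, 1987). With correct MQs, a minimal DFA with at most $n$ states is learned in polynomial time with at most $n$ EQs.
4. **Random generation** (Babai, 1991). Given $k$ generators of a group $G$ of order at most $N$, a randomized sequence of $\mathrm{poly}(k,\log N)$ multiplications and inversions produces each element with probability at least $1/(2|G|)$.

**Lemma 1** (Mixing). *Let $\sigma$ be a unitary summand of a permutation representation of $\Sigma^*$ on at most $n^2$ points. Let $P$ be the orthogonal projection onto its fixed vectors. Then*

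*(a) $\|v-vP\|^2\le n^4\sum_a\|v\sigma(a)-v\|^2$ for all $v$;*

*(b) $\|\mathbb E_{w\sim\mu_m}\sigma(w)-P\|\le4kn^4/m$.*

*Proof.* It suffices to treat the permutation representation. Two points of an orbit are joined by a simple path of fewer than $n^2$ edges. By Cauchy–Schwarz, the squared difference of their $v$-values is at most $n^2$ times that orbit's contribution to the sum in (a). Compare each point with a fixed point of its orbit and add. This gives (a).

Let $T=\mathbb E_a\sigma(a)$. If $vP=0$, then
$$\operatorname{Re}\langle v-vT,v\rangle=\tfrac12\mathbb E_a\|v\sigma(a)-v\|^2\ge\|v\|^2/(2kn^4).$$
So $\|(I-T)^{-1}\|\le2kn^4$ on this invariant subspace. There the mean in (b) equals $(T^m-T^{2m})(I-T)^{-1}/m$. ∎

The lemma applies to $\pi$ and $\pi\otimes\pi$, and to their summands $\rho$ and $\bar\rho\otimes\rho$.

In A.2–A.4 we fix a $\gamma$-heavy $n$-state representation $\rho$ of dimension $d$, and $G$ denotes its group.

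### A.2 THE UNITARIES CONTAIN A COPY OF $\rho$

Choose a unit row vector $\xi$ with $\|\xi\hat g(\rho)^*\|\ge\gamma$. With $x,y\sim\nu$, define
$$\Theta(y)=\xi\rho(y)^*,\qquad\Psi(x)=\mathbb E_y[h(xy)\Theta(y)],\qquad\Gamma(y)=\mathbb E_x[h(xy)\Psi(x)].$$
All three take values of norm at most 1. By (1), $\mathbb E_x[\Psi(x)\rho(x)^*]=\frac14\xi\hat g(\rho)^*$. Hence
$$\mathbb E\|\Psi(x)\|^2\ge\gamma^2/16.\tag{3}$$

**Lemma 2** (Rigidity). *For an independent uniform letter $a$,*
$$\mathbb E\|\Psi(xa)-\Psi(x)\rho(a)\|^2\le3/M,\qquad\mathbb E\|\Gamma(ay)-\Gamma(y)\rho(a)^*\|^2\le7/\sqrt M.$$

*Proof.* Adding a uniform letter at either end of a $\nu$-word changes its law by $1/(2M)$ in total variation. So it changes the mean of a function of norm at most 1 by at most $1/M$. We use the identity
$$\|p-q\|^2=\|p\|^2-\|q\|^2+2\operatorname{Re}\langle q-p,q\rangle.\tag{4}$$

First take $p=\Psi(xa)\rho(a)^*$ and $q=\Psi(x)$. Since $\Theta(ay)=\Theta(y)\rho(a)^*$, for each $x$ we have $\mathbb E_ap=\mathbb E_{a,y}[h(xay)\Theta(ay)]$. This is within $1/M$ of $q$. Also $\mathbb E\|p\|^2-\mathbb E\|q\|^2\le1/M$. So (4) gives the first bound.

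Next take $p=\Gamma(ay)\rho(a)$ and $q=\Gamma(y)$. For each $y$, we have $\mathbb E_ap=\mathbb E_{x,a}[h(xay)\Psi(x)\rho(a)]$. By the first bound this is within $\sqrt{3/M}$ of $\mathbb E_{x,a}[h(xay)\Psi(xa)]$, which is within $1/M$ of $q$. Now (4) gives $3/M+2\sqrt{3/M}\le7/\sqrt M$. ∎

Let $\boldsymbol\Theta$ be the $R\times d$ matrix with rows $\Theta(y_j)/\sqrt R$, and put $J=H\boldsymbol\Theta$. We have $\|\boldsymbol\Theta\|_F=1$, and $H$, $H_a$ and $J$ have Frobenius norm at most 1.

**Lemma 3.** *With probability at least $0.9$, we have $\|J\|_F\ge\gamma/8$ and $U_aJ=J\rho(a)+O^*(\tau)$ for all $a$.*

*Proof. Sampling.* Let $\boldsymbol\Psi,\boldsymbol\Psi_a,\boldsymbol\Gamma,\boldsymbol\Gamma_a$ have rows $\Psi(x_i),\Psi(x_ia),\Gamma(y_j),\Gamma(ay_j)$, each divided by $\sqrt R$. Consider the differences
$$H\boldsymbol\Theta-\boldsymbol\Psi,\qquad H_a\boldsymbol\Theta-\boldsymbol\Psi_a,\qquad H^*\boldsymbol\Psi-\boldsymbol\Gamma,\qquad H_a^*\boldsymbol\Psi-\boldsymbol\Gamma_a.$$
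Given its indexing word, each row is $R^{-1/2}$ times the error of an empirical mean of $R$ independent vectors of norm at most 1. So each difference has expected squared Frobenius norm at most $1/R$.

For fixed $y_1,\dots,y_R$, let $v(x)=(h(xy_j)/\sqrt R)_j$, a row of norm at most 1. Then $H^*H$ and $H_a^*H_a$ are the empirical means of $v(x)^*v(x)$ and $v(xa)^*v(xa)$. Call the true means $A$ and $A_a$. The expected squared Frobenius errors are again at most $1/R$. The total variation bound gives $\mathbb E_aA_a\preceq A+I/M$, and so $A_a\preceq kA+kI/M$.

Apply Markov's inequality to these $O(k)$ errors and to the empirical versions of Lemma 2. Apply Chebyshev's inequality to $\|\boldsymbol\Psi\|_F^2$, using (3). Since $M\ge R=\tau^{-8}$, with probability at least $0.9$ we obtain $\|J\|_F\ge\gamma/8$ and, for all $a$,
$$H_a\boldsymbol\Theta=J\rho(a)+O^*(\tau^4),\qquad H_a^*J=H^*J\rho(a)^*+O^*(\tau^2),\qquad H_a^*H_a\preceq kH^*H+O^*(\tau^4)I.\tag{5}$$

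*Regularized inversion.* Put $N=(H^*H+\tau^2I)^{-1}H^*$. The singular value decomposition of $H$ shows that $HN$ is Hermitian and that
$$\|N\|\le1/(2\tau),\qquad\|I-NH\|\le1,\qquad\|H(I-NH)\|\le\tau/2.$$
The last relation in (5) then gives $\|H_a(I-NH)\|=O^*(\tau)$. Therefore
$$B_aJ=H_a\boldsymbol\Theta-H_a(I-NH)\boldsymbol\Theta=J\rho(a)+O^*(\tau).$$
Since $HNJ=J-H(I-NH)\boldsymbol\Theta$, we also have
$$B_a^*J=N^*H_a^*J=HNJ\rho(a)^*+O^*(\tau)=J\rho(a)^*+O^*(\tau).$$

*Passing to unitaries.* Write $B_a=\sum_i\sigma_iu_iv_i^*$ and $U_a=\sum_iu_iv_i^*$. Put $p_i=v_i^*J$ and $q_i=u_i^*J\rho(a)$. The last two displays say that the matrices with rows $\sigma_ip_i-q_i$ and with rows $\sigma_iq_i-p_i$ are $O^*(\tau)$. Their difference has rows $(1+\sigma_i)(p_i-q_i)$. As $\sigma_i\ge0$, the matrix with rows $p_i-q_i$ is $O^*(\tau)$. That matrix is $U_aJ-J\rho(a)$ in the basis $(u_i)$. ∎

### A.3 ONE CLUSTER ISOLATES THE COPY

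For Hermitian $A$, let $\mathbf 1_S(A)$ be the projection onto its eigenvectors with eigenvalues in $S$.

**Lemma 4** (Spectral averaging). *If $J$ has $d$ columns and $S$ is a finite union of intervals of total length $|S|$, then*
$$\int_{\mathbb R}\|\mathbf 1_S(A+sJJ^*)J\|_F^2\,ds\le d|S|.$$

*Proof.* By Rellich's theorem, the eigenvalues $\lambda_i(s)$ and orthonormal eigenvectors $v_i(s)$ can be chosen analytic in $s$. Then $\lambda_i'=\|v_i^*J\|^2\ge0$, and the integrand is $\sum_i\mathbf 1_S(\lambda_i)\lambda_i'$. So the integral equals the integral, over levels $\lambda\in S$, of the number of these nondecreasing branches that cross $\lambda$. A perturbation of rank at most $d$ changes the number of eigenvalues above $\lambda$ by at most $d$. Hence at most $d$ branches cross each level. ∎

**Lemma 5.** *Suppose the conclusion of Lemma 3 holds. With probability at least $0.96$ over $X$, some cluster has size $d$ and satisfies $V_a=\rho(a)+O^*(t^{-1/2})$ for all $a$, in a suitable orthonormal basis for $\rho$.*

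*Proof. Step 1: $Y$ almost commutes with each $U_a$.* For the Frobenius inner product, $\Phi$ is self-adjoint with spectrum in $[0,1]$, and
$$\langle A,A-\Phi(A)\rangle=\tfrac1{4k}\textstyle\sum_a\|U_aA-AU_a\|_F^2.$$
We have $\mathbb E\|HXH^*\|_F^2=\|H\|_F^4\le1$. So with probability at least $0.99$, $\|Y\|_F\le\|HXH^*\|_F\le10$. Since $\lambda^{2t}(1-\lambda)\le1/(2t)$ on $[0,1]$, it follows that
$$U_aY-YU_a=O^*(t^{-1/2}).\tag{6}$$

*Step 2: one Gaussian coordinate moves $Y$ along $JJ^*$.* Let $D=\boldsymbol\Theta\boldsymbol\Theta^*$. It is positive semidefinite, with trace 1 and rank at most $d$, so $d^{-1/2}\le\|D\|_F\le1$. Write $X=X'+sD$ with $X'$ orthogonal to $D$. Then $s$ is a centered Gaussian, independent of $X'$, with variance between 1 and $d$. In particular its density is at most 1.

Put $Y'=\Phi^t(HX'H^*)$. By independence, $\mathbb E\|HX'H^*\|_F^2\le1$. So with probability at least $0.98$ we have $\|Y'\|_F\le10$ and $|s|\le10\sqrt n$.

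Lemma 3 gives $\Phi(JJ^*)=JJ^*+O^*(\tau)$, and hence $\Phi^t(JJ^*)=JJ^*+O^*(t\tau)$. As $HDH^*=JJ^*$,
$$Y=\tilde Y+O^*(1/t),\qquad\text{where }\tilde Y=Y'+sJJ^*.\tag{7}$$

*Step 3: an eigenvector of $\tilde Y$ overlaps $J$ and avoids the spectrum of $Y'$.* Let $S$ be the set of points within $\kappa$ of $\operatorname{spec}(Y')\cup\{0\}$. At most $100\kappa^{-2/3}$ eigenvalues of $Y'$ exceed $\kappa^{1/3}$ in absolute value. Hence $|S|\le204\kappa^{1/3}$. Condition on $X'$, and apply Lemma 4 and Markov's inequality. With probability at least $0.99$,
$$\|\mathbf 1_S(\tilde Y)J\|_F^2\le20400\,n\kappa^{1/3}\le\gamma^2/128\le\|J\|_F^2/2.$$
Since $\|\tilde Y\|_F\le11$, at most $121/\kappa^2$ eigenvalues of $\tilde Y$ lie outside $S$. One of them, $\lambda$, therefore has a unit eigenvector $v$ with
$$\|v^*J\|^2\ge\kappa^2\|J\|_F^2/242.\tag{8}$$

*Step 4: the cluster near $\lambda$ has size at most $d$.* By (7), $Y$ has an eigenvalue within $O^*(1/t)$ of $\lambda$. Let $\Pi=WW^*$ be the projection of its cluster. We have $|\lambda|\ge\kappa$, and $Y$ has at most $400/\kappa^2$ eigenvalues of absolute value at least $\kappa/2$. Since $400\theta/\kappa^2=\kappa/5$, the whole cluster lies within $\kappa/4$ of $\lambda$.

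By Weyl's inequality, $\tilde Y$ has at least $\operatorname{rank}\Pi$ eigenvalues within $\kappa/2$ of $\lambda$. If there were more than $d$, the span of their eigenvectors would contain a unit vector $z$ with $J^*z=0$. Then $\|(Y'-\lambda)z\|=\|(\tilde Y-\lambda)z\|\le\kappa/2$, contradicting $\lambda\notin S$. So $\operatorname{rank}\Pi\le d$.

Eigenvalues of $Y$ outside the cluster are at least $\theta/2$ from $\lambda$, and $(Y-\lambda)v=O^*(1/t)$. Thus $(I-\Pi)v=O^*(1/t)$. Together with (8), this gives $1/\|\Pi J\|_F=O^*(1)$.

*Step 5: the cluster carries $\rho$.* Compare the entries of the two commutators in an eigenbasis of $Y$. Because the cluster is separated by gaps larger than $\theta$,
$$\|U_a\Pi-\Pi U_a\|_F\le\|U_aY-YU_a\|_F/\theta.$$
By (6) and Lemma 3,
$$U_a\Pi J=\Pi J\rho(a)+O^*(t^{-1/2}).\tag{9}$$
So $A=J^*\Pi J$ satisfies $\rho(a)^*A\rho(a)=A+O^*(t^{-1/2})$. Lemma 1(a) for $\bar\rho\otimes\rho$ and Schur's lemma give $A=\beta^2I+O^*(t^{-1/2})$, where $\beta^2=\|\Pi J\|_F^2/d$ and $1/\beta=O^*(1)$.

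Hence the $d$ columns of $W^*J/\beta$ are orthonormal up to $O^*(t^{-1/2})$. This forces $\operatorname{rank}\Pi=d$, and $W^*J/\beta=\Omega+O^*(t^{-1/2})$ for a unitary $\Omega$. Multiplying (9) by $W^*/\beta$ gives $V_a\Omega=\Omega\rho(a)+O^*(t^{-1/2})$. Finally, replace $\rho$ by $\Omega\rho\Omega^*$. ∎

### A.4 ROUNDING, AND THE PROOF OF THEOREM 1

**Lemma 6.** *For the cluster of Lemma 5, the following holds with probability at least $0.99$ over $u_1,\dots,u_\ell$. Whenever $x\in G$ and $\|A-\rho(x)\|\le1/(2n^2)$, we have $\|\operatorname{Ref}(A)-\rho(x)\|\le b^{-3}$.*

*Proof.* The $V_a$ are contractions and $|u_j|<2\ell$. So $V(u_j)=\rho(u_j)+O^*(t^{-1/2})$, and $AV(u_j)^*$ is within $1/n^2$ of the unitary $\rho(x)\rho(u_j)^*$.

That unitary is a summand of a permutation matrix on at most $n$ points. Its eigenvalues are therefore roots of unity of order at most $n$. Distinct such roots are at least $4/n^2$ apart. Along the segment between the two matrices, the Bauer–Fike theorem keeps all eigenvalues in the disjoint discs of radius $1/n^2$ around these roots. By continuity, the number in each disc stays constant. So rounding recovers the exact spectrum, and
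$$\operatorname{Ref}(A)=\frac d\ell\sum_j\operatorname{tr}\big(\rho(x)\rho(u_j)^*\big)\rho(u_j)+O^*(t^{-1/2}).\tag{10}$$

By Lemma 1(b) and Chebyshev's inequality, with probability at least $0.99$ the empirical mean of $\bar\rho(u_j)\otimes\rho(u_j)$ is within $d(4kn^4/\ell+10/\sqrt\ell)$ of its mean over $G$, in Frobenius norm. This event does not depend on $x$. On it, by Schur orthogonality, the main term of (10) differs from $\rho(x)$ by at most
$$d^{5/2}(4kn^4/\ell+10/\sqrt\ell)\le b^{-3}/2.\qquad∎$$

*Proof of Theorem 1.* The conclusions of Lemmas 3, 5 and 6 hold together with probability more than $\frac12$. Suppose they do. If $\|Z(w)-\rho(w)\|\le b^{-3}$, then $Z(w)V_a$ is within $1/(2n^2)$ of $\rho(wa)$, and so $\|Z(wa)-\rho(wa)\|\le b^{-3}$. By induction, $Z$ is an $\alpha$-tracker of $\rho$.

Up to equivalence there are at most $n^2(n!)^k$ $n$-state representations. So $O(kn\log(2n)+\log(1/\delta))$ independent runs find all the heavy ones with probability at least $1-\delta$. Each run makes at most $(k+1)R^2$ non-adaptive MQs, outputs at most $R$ trackers, and takes polynomial time. ∎

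### A.5 PROOF OF THEOREM 2

Apply Theorem 1 with $\gamma=\alpha=\varepsilon/(4n)$, and assume it succeeds, producing $\Lambda$ trackers. The feature vector of a word consists of a constant 1 and the real and imaginary parts of all tracker outputs. By (2), every tracker has $\|Z(w)\|\le n^2$, including the spurious ones. So all feature vectors have squared norm at most $1+\Lambda n^5$. We show that they are separated with margin $\varepsilon/(2n)$.

For $w\sim\mu_M$, let $p_q=\Pr[q_0w=q]$ and $\psi(q)=\mathbb E[g(w)\mathbf 1\{q_0w=q\}]$. By Lemma 1(b), $|p_q-1/|Q||\le\varepsilon/(2n)$. Also $\psi(q)=e_{q_0}\hat g(\pi)e_q^*$.

**Informative oracles.** For every word $z$, Definition 3.1 gives $f(z)\psi(q_0z)\ge2\varepsilon p_{q_0z}\ge\varepsilon/n$. Decompose $\pi=\bigoplus_i\rho_i$. Let $v_i$ be the components of $e_{q_0}$, so that $\sum_i\|v_i\|^2=1$. Then
$$\psi(q_0z)=\sum_iv_i\,\hat g(\rho_i)\,\rho_i(z)^*v_i^*.$$
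The summands that are not $\gamma$-heavy contribute at most $\gamma$ in total. So
$$f(z)\operatorname{Re}\sum_{i\text{ heavy}}v_i\,\hat g(\rho_i)\,\rho_i(z)^*v_i^*\ge\frac{3\varepsilon}{4n}\qquad\text{for all }z\in\Sigma^*.\tag{11}$$
Express each heavy $\rho_i$ in the basis of its tracker, and replace $\rho_i(z)$ by the tracker's output. The sum changes by at most $\alpha$. The result is a linear function of the features, with coefficient norm at most $\sum_i\|v_i\|^2=1$ and margin $\varepsilon/(2n)$.

**Oracles better than chance.** Here $\mathbb E[g\mid f=1]-\mathbb E[g\mid f=-1]\ge4\varepsilon$. So some states $q,q'$ satisfy $\psi(q)/p_q-\psi(q')/p_{q'}\ge4\varepsilon$. It follows that $\psi(q)-\psi(q')\ge3\varepsilon/n$. The vector $e_q-e_{q'}$ has norm $\sqrt2$ and is orthogonal to the trivial summand. Therefore, for any transitive $G$,
$$\text{some nontrivial summand of }\pi\text{ is }\gamma\text{-heavy}.\tag{12}$$
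If $G$ is 2-transitive, then $\pi=1\oplus\rho$ with $\rho$ irreducible, so $\rho$ has a tracker. The label $f(z)$ is the inner product of $e_{q_0}\pi(z)$ with the vector of state labels, which has norm at most $\sqrt n$. Substituting the tracker changes this by at most $\alpha\sqrt n\le\frac12$. The resulting linear function of the features has coefficient norm at most $\sqrt{n+1}$. Its normalized margin is at least $1/(2\sqrt{n+1})\ge\varepsilon/(2n)$.

**Learning.** Run the perceptron, submitting each threshold function as an EQ and updating on the counterexample. Each hypothesis is a succinct DFA, namely the product of the trackers. After at most $4n^2(1+\Lambda n^5)/\varepsilon^2$ updates, the teacher answers OK. The accepted hypothesis equals $f$ on all words. Use it to answer the MQs of $L^\star$, which returns the minimal DFA after at most $n$ further EQs. ∎

### A.6 PROOF OF THEOREM 3

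It suffices to succeed with constant probability, since we can repeat and join the lists. Apply Theorem 1 with $\gamma=\varepsilon/(4n)$ and a sufficiently small inverse polynomial $\alpha$, obtaining $\Lambda=\mathrm{poly}(nk/\varepsilon)$ trackers.

Let $K$ be the stabilizer of $q_0$. For a summand $\rho$ of $\pi$, let $P_\rho$ be the orthogonal projection onto its $K$-fixed vectors. Put
$$K_\rho=\{x\in G:P_\rho\rho(x)=P_\rho\},$$
a subgroup containing $K$. The matrices $P_\rho\rho(w)$ form the states of an automaton $\mathcal A_\rho$. It is the action of $G$ on the cosets of $K_\rho$, so it has at most $n$ states.

**A few of these automata determine $\mathcal M$.** Suppose $g$ is informative. Each $v_i$ is $K$-fixed, so $v_i\rho_i(z)=v_iP_{\rho_i}\rho_i(z)$. By (11), the states of the heavy $\mathcal A_\rho$ together determine $f(z)$. Minimality of $\mathcal M$ gives $\bigcap_{\rho\text{ heavy}}K_\rho=K$. A strictly decreasing chain of subgroups from $G$ to $K$ has at most $\log_2n$ steps. So $\mathcal M$ has the transition table of the reachable part of a product of at most $\log_2n$ heavy $\mathcal A_\rho$.

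In the primitive case, take $\rho$ from (12). The orbit of $e_{q_0}$ spans the whole space, so $P_\rho\ne0$. Since $\rho$ is irreducible and nontrivial, $K_\rho\ne G$. Maximality of $K$ gives $K_\rho=K$, and one factor suffices.

**Distinct states of $\mathcal A_\rho$ are at least $1/n$ apart.** The function $x\mapsto\|P_\rho\rho(x)-P_\rho\|$ is subadditive and vanishes on $K$. Suppose its value at $x$ is below $1/n$, and let $K'=\langle K,x\rangle$. There are at most $n$ cosets of $K$ in $K'$. So each element of $K'$ is a product of elements of $K$ and fewer than $n$ copies of $x$, and the function is below 1 on $K'$.

Averaging over $K'$ gives $\|P'-P_\rho\|<1$, where $P'$ projects onto the $K'$-fixed vectors. But $P_\rho-P'$ is itself a projection, so it is zero. Thus $x\in K_\rho$.

Given $P_\rho$ to within $1/(20n)$ and a tracker of $\rho$, we can therefore test equality of states. Breadth-first search then builds $\mathcal A_\rho$. We abandon any search that finds more than $n$ states.

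**Finding the projections.** Suppose that $z_1,\dots,z_r\in K$ generate a subgroup with the same orbits on $Q$ as $K$. That subgroup then has the same fixed vectors as $K$ in $\pi$, and hence in every summand. The matrix
$$\textstyle\sum_i(I-\rho(z_i))(I-\rho(z_i))^*$$
has these vectors as its kernel. By Lemma 1(a), with the $z_i$ as letters, its other eigenvalues are at least $n^{-4}$. The trackers therefore yield every heavy $P_\rho$ to the required accuracy.

To obtain such elements, draw $r=\lceil6\ln(2n)\rceil$ words from $\mu_m$ with $m=40kn^6$. By Lemma 1(b), each pair $(q_0z_i,qz_i)$ is uniform on its $G$-orbit up to a factor $1\pm0.1$. So all the words fix $q_0$ with probability at least $(2n)^{-r}$. Condition on this event, and add the words one at a time.

Let $e$ be the number of current orbits minus the number of $K$-orbits. At least $e$ current orbits fill at most half of their $K$-orbit. The next word joins each of these to another orbit with probability at least $\frac13$. The number of orbits falls by at least half the number so joined. Hence $\mathbb E[e]$ shrinks by a factor of at most $\frac56$ per word, and finally $e=0$ with probability at least $\frac12$.

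Make $O((2n)^r)$ such draws. For each draw, build at most $\Lambda$ automata, one per tracker. List the products of at most $\log_2n$ of them that have at most $n$ reachable states. The total number of trials is $(nk/\varepsilon)^{O(\log n)}$.

**Symmetric and alternating groups.** Here $\pi=1\oplus\rho$, the representation $\rho$ is faithful, and one factor suffices. By Lemma 6, we can multiply and invert approximations of elements of $\rho(G)$ indefinitely, applying $\operatorname{Ref}$ after each product and using adjoints as inverses. So Babai's procedure gives approximations of two independent random elements of $\rho(G)$.

The stabilizer $K$ is $S_m$ or $A_m$, with $m=|Q|-1$. Two uniform elements of $K$ generate a group transitive on these $m$ points with probability at least $1/m$. Indeed, it is enough that the first be an $m$-cycle. For $A_m$ with $m$ even, it is enough that the first be an $(m-1)$-cycle whose fixed point the second moves. Each pair from Babai's procedure thus succeeds with probability at least $1/(4n^3)$, and $O(n^3)$ pairs per tracker suffice.

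**Selecting the target.** For each listed table, begin with all states rejecting. On a counterexample, flip the label of the state it reaches. Discard the table if that state has been flipped before. This takes at most $n+1$ EQs. On the correct table every flip is correct, so the process ends with OK. ∎

### A.7 PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 4.* The argument uses approximate fingerprints (Angluin, 1990). Let $\chi_a(w)$ be $1$ or $-1$ according as $a$ occurs an even or odd number of times in $w$. For each set $S$ of $r$ letters, let
$$f_S=\operatorname{sign}\sum_{a\in S}\chi_a,\qquad\text{and let}\qquad g=\operatorname{sign}\sum_{a\in\Sigma}\chi_a.$$
Each $f_S$ is computed by a permutation automaton with $2^r=n$ states.

The single oracle $g$ is informative for all of them. Under $\mu_M$, the product of all the $\chi_a$ has mean at most $1/M$ in absolute value. Every other nonempty product has mean at most $e^{-2M/k}$ in absolute value. So $(\chi_a)_a$ is uniform up to a factor $1\pm O(k^{-2})$. Under the uniform law, the sum outside $S$ is symmetric, and it is zero with probability at least $1/\sqrt{2k}$. Thus in every class $g=f_S$ with probability at least
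$$\tfrac12+\tfrac1{2\sqrt{2k}}-O(k^{-2})\ge\tfrac12+\varepsilon .$$

Now take a hypothesis with $s\le2^{\sqrt k/4}$ states. Choose a state $p$ in a reachable closed strongly connected component. The parity vectors of the words leading from $p$ to $p$ form a subspace $V\subseteq\mathbb F_2^k$. Two words leading from $p$ to the same state have parity vectors in the same coset of $V$, as one sees by appending a word that returns to $p$. Hence $V$ has codimension at most $\log_2s$.

There is therefore a set $T$ of at most $\sqrt k/4$ letters outside which $V$ realizes every pattern. So some word $z$ reaches $p$ and has $\chi_a(z)$ opposite to the label of $p$ for all $a\notin T$. This word is a counterexample for every $S$ with $|S\cap T|<r/2$. A uniformly random $S$ violates that condition with probability at most $2^r(|T|/k)^{r/2}\le k^{-r/4}$.

Let the teacher return $z$ whenever it is valid. Fix the learner's coins. Until the condition first fails, the interaction follows a transcript that does not depend on $S$. By a union bound, a learner with $E$ queries succeeds with probability at most $Ek^{-r/4}$. Hence $E\ge\frac12k^{r/4}\ge\frac12n^{(\log_2n)/4}$. ∎

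*Proof of Theorem 5.* We use the input repetition of Pitt and Warmuth (1990). By formula balancing and Barrington's theorem (1989), a formula $F$ on $N$ variables has a branching program over $S_5$ of polynomial length. Its product is the cycle $(1\,2\,3\,4\,5)$ when $F$ is true and the identity otherwise. Pad it with identity instructions so that it reads the variables cyclically, and so that its length $T$ is a multiple of $N$ determined by $N$ and the size bound.

Define an automaton on $\mathbb Z_T\times\{1,\dots,5\}$. Reading a bit in state $(i,j)$ increments $i$ and applies to $j$ the permutation that instruction $i$ assigns to that bit. Start at $(0,1)$ and accept only at $(0,2)$. This is a permutation automaton with $n=5T$ states. It accepts $x^{T/N}$ exactly when $F(x)$ is true.

For (a), let $g$ reject every word. It errs only on accepted words, which form at most one class. Their lengths are multiples of $T$, so they have $\mu_M$-mass at most $1/T+1/M\le10/n$.

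For (b), add a letter $\#$ that sends every state to $(0,2)$. Let $g$ accept exactly the words ending in $\#$. It is right on all rejected words. It errs on an accepted word of positive length only if the last $T$ letters are bits, which has probability at most $(2/3)^T$. The accepting class has mass at least $\frac13$, so its error rate is at most $3(2/3)^T$.

In both cases $g$ can be simulated without knowing $F$. Simulate each EQ by testing the hypothesis on random labelled examples $(x^{T/N},F(x))$, as in Angluin (1987). Return a counterexample if one appears, and otherwise output the hypothesis. A polynomial-time exact learner then becomes a polynomial-time PAC learner for Boolean formulas, contradicting Kearns and Valiant (1994). ∎
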